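# AN ELEMENTARY PROOF OF STRONG DUALITY IN SYMMETRIZED SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of McLinden's existence theorem for Kuhn-Tucker vectors in Peterson's symmetrized model. As in the original, the spaces are finite-dimensional, the primal value is bounded below, and a Slater condition involving relative interiors is assumed. That condition is relaxed to feasibility for the polyhedral data, and nothing is required to be closed. The multipliers are constructed one at a time, each being zero or a supremum of ratios. No separation theorem, formula for the conjugate of a sum, or linear programming duality is used. McLinden's sharpened Slater criterion for ordinary programs follows at once.

**1. Introduction.** Peterson's duality model [9] embeds the ordinary convex program in a class of problems whose duals are again of the same form. In 1979 McLinden [8] studied this model by perturbational methods. His principal existence result [8, Proposition 6] says that, in finite dimensions and under a Slater condition, a primal problem which is bounded below has a dual solution with no duality gap. Any of the data which are polyhedral need satisfy the condition only weakly. This theorem supplies the hypothesis of his Kuhn-Tucker theorem, and it contains his refinement of the Slater criterion for ordinary programs [8, Proposition 12]. We take it as the main theorem of [8] and prove it here in full.

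The original proof has two layers. First the conjugates, convexity and polyhedrality of certain homogenized functions are determined [8, Propositions 1 and 2]. Then Rockafellar's formula for the conjugate of a partly polyhedral sum [10, Theorem 20.1] is applied. That formula carries the real difficulty, since it rests on both the general sum formula and the conjugacy theory of polyhedral functions. Later work has placed geometric duality within Fenchel-Lagrange duality [5], again by conjugacy methods. Two other routes to multipliers with weak affine inequalities are well known. One goes through the polyhedral separation theorem [10, Theorems 20.2, 21.2, 28.2], whose recent proof in [6] uses proper separation, strict separation of polyhedra, and the polyhedrality of a sum of cones. The other goes through enhanced Fritz John conditions, obtained by penalization and passage to a limit [4].

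The proof below needs none of this. Its only existence argument is a short induction on the number of affine constraints (Lemma 1). Applied once to a product of epigraphs and cones, the lemma gives a single inequality from which the entire dual solution is read off.

The statement of Lemma 1 is classical, being a case of [10, Theorem 28.2], and two ideas in its proof are borrowed. The choice of a multiplier between two families of ratios is the one-dimensional step of the Hahn-Banach theorem, or equally of Fourier-Motzkin elimination. Basu, Martin and Ryan [3] used such elimination to prove Slater's theorem for strictly feasible programs. The alternative of deleting the last constraint or restricting to its hyperplane comes from inductive proofs of the linear Farkas lemma, of which Bartl's [1], [2] are closest to ours; see also Komornik [7]. What we add is restriction to a slab centered at the Slater point. This carries the relative interior hypothesis through the induction and treats slack and tight constraints alike. We have not seen that step elsewhere.

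The two problems are stated in §2, and §3 contains the lemmas. The theorem is proved in §4. In §5 it is specialized to ordinary programming, and the Lagrangian dual is recovered as a projection of the symmetrized dual. The infinite-dimensional results of [8] and the convex processes of its §6 are not treated.

**2. Notation and the two problems.** All spaces are real and finite-dimensional. A cone is a set closed under multiplication by positive scalars. A set is *polyhedral* if it is defined by finitely many weak affine inequalities, and a function is polyhedral if its epigraph is. For a convex set $C$, the relation $a\in\operatorname{ri}C$ means that $a\in C$ and

$$\text{for each }x\in C,\qquad a+\varepsilon(a-x)\in C\quad\text{for all small }\varepsilon>0. \tag{2.1}$$

This is the usual relative interior, and it is nonempty when $C$ is [10, Theorems 6.4 and 6.2]. We quote nothing else.

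For a proper convex function $g$, put $g^*(y)=\sup_x\{\langle x,y\rangle-g(x)\}$ and

$$(g0^+)(x)=\sup\{g(x'+x)-g(x')\mid x'\in\operatorname{dom}g\}.$$

For $\xi>0$ put $(g\xi)(x)=\xi g(x/\xi)$. For $\xi=0$ the symbol $g\xi$ means $g0^+$.

Let $I$ and $J$ be disjoint finite index sets not containing $0$, possibly empty. For each $k\in\{0\}\cup I\cup J$, let $f_k$ be a proper convex function on a space $X_k$. Let $P$ be a nonempty convex cone in $\prod_kX_k$, and let $P^*=\{y\mid\langle p,y\rangle\ge0\ \forall p\in P\}$. For $j\in J$ define

$$\sigma_j(x_j,\xi_j)=\begin{cases}(f_j\xi_j)(x_j)&\text{if }\xi_j>0,\\ h_j(x_j)&\text{if }\xi_j=0,\\ +\infty&\text{if }\xi_j<0,\end{cases} \tag{2.2}$$

where $h_j$ is a given function with $h_j\ge f_j0^+$. In [8] each $h_j$ is also convex and vanishes at the origin, but we shall not need this.

The primal problem is

$$\text{minimize }\ f_0(x_0)+\sum_J\sigma_j(x_j,\xi_j)\quad\text{subject to }x\in P,\ \ \xi\in R^J,\ \ f_i(x_i)\le0\ \ \forall i\in I, \tag{P}$$

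and the dual problem is

$$\begin{gathered}\text{maximize }\ d(y,\eta)=-f_0^*(y_0)-\sum_I(f_i^*\eta_i)(y_i)\\ \text{subject to }y\in P^*,\ \ \eta\in R_+^I,\ \ f_j^*(y_j)\le0\ \ \forall j\in J.\end{gathered} \tag{D}$$

These are the problems of [8, §§2, 4], with the variables constrained there to vanish left out. A *Kuhn-Tucker vector for* (P) is a pair $(y,\eta)$ feasible for (D) such that

$$\operatorname{val}(\mathrm P)=\operatorname{val}(\mathrm D)=d(y,\eta)\in R.$$

**3. Affine constraints and epigraphs.** We begin with the construction of multipliers.

LEMMA 1. *Let $C$ be a convex set and let $\varphi,\ell_1,\dots,\ell_m$ be affine functions. Assume that some $a\in\operatorname{ri}C$ satisfies the constraints $\ell_1\le0,\dots,\ell_m\le0$, and that $\varphi\ge0$ at every point of $C$ satisfying them. Then there are $\lambda_1,\dots,\lambda_m\ge0$ such that*

$$\varphi+\lambda_1\ell_1+\dots+\lambda_m\ell_m\ge0\quad\text{on }C.$$

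PROOF. We use induction on $m$, for all $C$ at once. The case $m=0$ is trivial. Let $m\ge1$ and write $\ell=\ell_m$. If the hypothesis on $\varphi$ survives deletion of the last constraint, take $\lambda_m=0$ and apply the induction hypothesis. Otherwise there is a $z\in C$ with

$$\varphi(z)<0,\qquad \ell_r(z)\le0\ \ (r<m),\qquad\text{and hence}\quad\ell(z)>0.$$

Put

$$C'=\{x\in C\mid 2\ell(a)\le\ell(x)\le0\}.$$

The slab defined by these two inequalities contains $a$ and is symmetric about $a$, so $a\in\operatorname{ri}C'$ by (2.1). The induction hypothesis for $C'$ gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ such that $g=\varphi+\sum_{r<m}\lambda_r\ell_r$ is nonnegative on $C'$. In particular, $g\ge0$ on $C\cap\{\ell=0\}$. Note also that $g(z)<0$.

Let $u,v\in C$ with $\ell(v)<0<\ell(u)$. Evaluating $g$ at the point of the segment $[u,v]$ where $\ell$ vanishes, we get $\ell(u)g(v)-\ell(v)g(u)\ge0$, that is,

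$$-\frac{g(u)}{\ell(u)}\le-\frac{g(v)}{\ell(v)}. \tag{3.1}$$

Define $\lambda_m=\sup\{-g(u)/\ell(u)\mid u\in C,\ \ell(u)>0\}$. The choice $u=z$ shows that $\lambda_m>0$. The choice $v=a+\varepsilon(a-z)$ in (3.1), which has $\ell(v)<0$ and lies in $C$ for small $\varepsilon>0$, shows that $\lambda_m<+\infty$. Now $g+\lambda_m\ell\ge0$ throughout $C$: where $\ell>0$ by the definition of $\lambda_m$, where $\ell<0$ by (3.1), and where $\ell=0$ because $g\ge0$ there. ∎

An affine equation counts as two inequalities, and so receives a multiplier of unrestricted sign.

COROLLARY 1A. *Suppose $C$ is a finite product of convex sets. Then in Lemma 1 the condition $a\in\operatorname{ri}C$ may be replaced by the following: $a\in C$, and each factor either is polyhedral or contains the corresponding component of $a$ in its relative interior.*

PROOF. Replace each polyhedral factor by its whole space, and add its defining inequalities to the list of constraints. By (2.1), $a$ is relatively interior to the enlarged product, so Lemma 1 applies. In the resulting inequality the terms coming from the added constraints are nonpositive on $C$, and can therefore be dropped. ∎

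The next lemma translates the data of §2 into statements about sets. Let $f$ be a proper convex function, and let $\sigma$ be formed from $f$ and some $h\ge f0^+$ as in (2.2). Write

$$E=\{(x,t)\mid f(x)\le t\},\qquad T=\{(x,t,\xi)\mid\sigma(x,\xi)\le t\},\qquad S=\{\xi(w,1)\mid w\in E,\ \xi>0\}.$$

Then $S$ is a convex cone, and it is the part of $T$ where $\xi>0$.

LEMMA 2. (a) *If $a\in\operatorname{ri}\operatorname{dom}f$ and $f(a)<s$, then $(a,s)\in\operatorname{ri}E$, and $\alpha(a,s,1)\in\operatorname{ri}S$ for every $\alpha>0$.*

(b) *If $f$ is polyhedral and $h=f0^+$, then $T$ is a polyhedral cone.*

(c) *If $f^*(y)\le0$, then $\langle x,y\rangle\le\sigma(x,\xi)$ for all $x$ and $\xi$.*

(d) *The function $f^*$ is proper, and for every $\eta\ge0$,*

$$(f^*\eta)(y)=\sup\{\langle x,y\rangle-\eta t\mid(x,t)\in E\}.$$

PROOF. (a) Put $e=(a,s)$. Given $w=(x,t)\in E$, choose $\delta>0$ with $b=a+\delta(a-x)\in\operatorname{dom}f$. For small $\varepsilon>0$,

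$$f(a+\varepsilon(a-x))\le f(a)+(\varepsilon/\delta)(f(b)-f(a))<s+\varepsilon(s-t).$$

Thus $e\in\operatorname{ri}E$. Given also $\xi>0$, put $\beta=\alpha+\varepsilon(\alpha-\xi)$. For small $\varepsilon>0$ we have $\beta>0$ and

$$(1+\varepsilon)\alpha(e,1)-\varepsilon\xi(w,1)=\beta\big(e+(\varepsilon\xi/\beta)(e-w),\,1\big)\in S.$$

(b) Write $E=\{w\mid Aw\le b\}$. For $w=(x,t)$, the inequality $(f0^+)(x)\le t$ says that $E+w\subset E$. This holds if $Aw\le0$, and repeating the translation shows that it holds only then. Hence $T=\{(w,\xi)\mid\xi\ge0,\ Aw\le\xi b\}$.

(c) For a proper convex function $g$ and a real constant $c$,

$$g\ge\langle\cdot,y\rangle-c\quad\Longrightarrow\quad g0^+\ge\langle\cdot,y\rangle. \tag{3.2}$$

Indeed, for $x'\in\operatorname{dom}g$ and $n=1,2,\dots$ we have

$$\langle x'+nx,y\rangle-c\le g(x'+nx)\le g(x')+n(g0^+)(x),$$

and we divide by $n$ and let $n\to\infty$. Now $f^*(y)\le0$ means $f\ge\langle\cdot,y\rangle$. This gives (c) directly for $\xi>0$, and by (3.2) for $\xi=0$. The case $\xi<0$ is trivial.

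(d) Take $(a,s)$ as in (a). Lemma 1, applied on $E$ to $\varphi=t-f(a)$ and the equations $x=a$, gives an affine minorant of $f$. So $f^*$ is proper. For $\eta>0$ the formula is the definition of $\eta f^*(y/\eta)$. For $\eta=0$ its right side is $\rho(y)=\sup\{\langle x,y\rangle\mid x\in\operatorname{dom}f\}$. The inequality $f^*(y'+y)\le f^*(y')+\rho(y)$ gives $f^*0^+\le\rho$. Conversely, $f^*\ge\langle x,\cdot\rangle-f(x)$ for each $x\in\operatorname{dom}f$, so (3.2) gives $f^*0^+\ge\rho$. ∎

**4. Strong duality for the symmetrized model.** We can now prove the main theorem.

PROPOSITION 1 (McLinden [8, Proposition 6]). *In the finite-dimensional setting of §2, assume that $\operatorname{val}(\mathrm P)>-\infty$. Suppose there are $a\in P$ and $\alpha\in R_+^J$ such that each item of the data satisfies at least one of the two conditions in its row below.*

| Item | General condition | Polyhedral condition |
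|---|---|---|
| $P$ | $a\in\operatorname{ri}P$ | $P$ polyhedral |
| $f_0$ | $a_0\in\operatorname{ri}\operatorname{dom}f_0$ | $f_0$ polyhedral, $a_0\in\operatorname{dom}f_0$ |
| $f_i$, $i\in I$ | $a_i\in\operatorname{ri}\operatorname{dom}f_i$, $f_i(a_i)<0$ | $f_i$ polyhedral, $f_i(a_i)\le0$ |
| $f_j$, $j\in J$ | $\alpha_j>0$, $a_j\in\alpha_j\operatorname{ri}\operatorname{dom}f_j$ | $f_j$ polyhedral, $h_j=f_j0^+$, $a_j\in\operatorname{dom}(f_j\alpha_j)$ |

*Then* (P) *has a Kuhn-Tucker vector.*

PROOF. The pair $(a,\alpha)$ is feasible with finite objective value, so $\mu=\operatorname{val}(\mathrm P)$ is finite.

For $k\in\{0\}\cup I$ let $C_k=\operatorname{epi}f_k$, with points $(x_k,t_k)$. For $j\in J$ let $S_j\subset T_j$ be the sets associated with $f_j$ and $\sigma_j$ in §3, with points $(x_j,t_j,\xi_j)$. Put $C_j=S_j$ if $f_j$ satisfies the general condition, and $C_j=T_j$ otherwise. On $C=P\times\prod_kC_k$, with $p$ denoting the component in $P$, consider the affine function and constraints

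$$\varphi=t_0+\sum_Jt_j-\mu;\qquad p=x,\qquad t_i\le0\ \ \forall i\in I.$$

At a point of $C$ satisfying the constraints, $(x,\xi)$ is feasible for (P) with objective value at most $t_0+\sum_Jt_j$. Hence $\varphi\ge0$ there. One such point is given by

$$p=x=a,\quad\xi=\alpha,\quad t_0=f_0(a_0)+1,\quad t_i=0,\quad t_j=\sigma_j(a_j,\alpha_j)+1.$$

By Lemma 2(a) and (b), this point meets the requirement of Corollary 1A. Consequently there are multipliers $y$ and $\eta\ge0$ such that, everywhere on $C$,

$$\mu\le\langle p,y\rangle+\big[t_0-\langle x_0,y_0\rangle\big]+\sum_I\big[\eta_it_i-\langle x_i,y_i\rangle\big]+\sum_J\big[t_j-\langle x_j,y_j\rangle\big]. \tag{4.1}$$

The terms on the right depend on separate factors of $C$, so each is bounded below on its own factor. A linear function bounded below on a nonempty cone has infimum zero there. For the cone $P$, this gives $y\in P^*$. For the cone $C_j$, which contains $\operatorname{epi}f_j\times\{1\}$, it gives $f_j^*(y_j)\le0$. Thus $(y,\eta)$ is feasible for (D). Taking the infimum of each term in (4.1) and using Lemma 2(d), we obtain

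$$\mu\le d(y,\eta).$$

It remains to check that $\operatorname{val}(\mathrm D)\le\mu$. Let $(x,\xi)$ and $(y',\eta')$ be any feasible pairs for (P) and (D). Then

$$\langle x_0,y_0'\rangle\le f_0(x_0)+f_0^*(y_0'),\qquad\langle x_i,y_i'\rangle\le(f_i^*\eta_i')(y_i'),\qquad\langle x_j,y_j'\rangle\le\sigma_j(x_j,\xi_j).$$

These follow respectively from the definition of $f_0^*$, from Lemma 2(d) at the point $(x_i,0)$, and from Lemma 2(c). The left sides add up to $\langle x,y'\rangle\ge0$, so $d(y',\eta')$ is at most the primal objective value at $(x,\xi)$. Therefore $\mu\le d(y,\eta)\le\operatorname{val}(\mathrm D)\le\mu$. ∎

Notice that convexity of $\sigma_j$ across $\xi_j=0$, which occupies much of [8, §3], never had to be examined for nonpolyhedral $f_j$. The multipliers are found on $S_j$, where $\xi_j>0$, and the omitted points enter only through weak duality.

**5. Specialization to ordinary programming.** Take $J=\varnothing$, let every $X_k$ be $R^n$, and let $P$ be the diagonal subspace. Then $P$ is polyhedral, $P^*=\{y\mid y_0+\sum_Iy_i=0\}$, and (P) becomes

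$$\text{minimize }f_0(u)\quad\text{subject to }f_i(u)\le0\ \ \forall i\in I. \tag{$\mathrm P_0$}$$

With $\Omega=\bigcap_k\operatorname{dom}f_k$, the Lagrangian dual $(\mathrm D_0)$ is to maximize over $\eta\ge0$ the function

$$q(\eta)=\inf_{u\in\Omega}\Big\{f_0(u)+\sum_I\eta_if_i(u)\Big\}.$$

Part (a) below is the sharpened Slater criterion [8, Proposition 12]. Part (b) is the projection property [8, Proposition 7(b⁺)], under the finite-dimensional relative interior condition discussed after that proposition.

PROPOSITION 2. *Let $a\in\Omega$ lie in $\operatorname{ri}\operatorname{dom}f_k$ for every nonpolyhedral $f_k$, $k\in\{0\}\cup I$.*

(a) *Suppose that $\operatorname{val}(\mathrm P_0)>-\infty$ and that $f_i(a)\le0$ for all $i\in I$, strictly when $f_i$ is not polyhedral. Then* (P) *has a Kuhn-Tucker vector $(y,\eta)$ with $q(\eta)=\operatorname{val}(\mathrm P_0)$.*

(b) *Whether or not the suppositions of* (a) *hold,*

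$$q(\eta)=\max\{d(y,\eta)\mid y\in P^*\}\quad\text{for every }\eta\ge0.$$

*Hence* (D) *and $(\mathrm D_0)$ have the same value, and $\eta$ solves $(\mathrm D_0)$ exactly when $(y,\eta)$ solves* (D) *for some $y$.*

PROOF. Let $u\in\Omega$, $y\in P^*$ and $\eta\ge0$. Add the inequality $\langle u,y_0\rangle\le f_0(u)+f_0^*(y_0)$ to the inequalities $\langle u,y_i\rangle\le\eta_if_i(u)+(f_i^*\eta_i)(y_i)$ of Lemma 2(d). This gives the first of the relations

$$d(y,\eta)\le q(\eta)\le\operatorname{val}(\mathrm P_0), \tag{5.1}$$

and the second comes from restricting $u$ to be feasible. Part (a) now follows from Proposition 1.

If $q(\eta)=-\infty$, the formula in (b) follows from (5.1). Otherwise apply Corollary 1A on $P\times\prod_k\operatorname{epi}f_k$ to the function $\varphi=t_0+\sum_I\eta_it_i-q(\eta)$ and the constraints $p=x$, using the point $p_k=x_k=a$, $t_k=f_k(a)+1$. The result is (4.1) with $q(\eta)$ in place of $\mu$. As before, this yields $y\in P^*$ and $q(\eta)\le d(y,\eta)$, and equality holds by (5.1). ∎
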